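\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\s}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Uniform convergence of one-layer neural networks with fixed biases,
and the need for a singular activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which activation functions gradient descent on a one-hidden-layer network with fixed biases
converges uniformly for every continuous target. On the line, we prove that no activation of infinite
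Sobolev smoothness has this property. For an activation in $H^s$, the iterates amplify the supremum norm by
a factor of at least $\frac14\log(2s+1)$, and the order $\log s$ is sharp.
Among piecewise regular activations, uniform convergence holds exactly for the fundamental solutions,
modulo Schwartz functions, of differential operators with measure coefficients whose order matches the singularity.

On the interval, we prove that gradient descent with the Sigmoid, Tanh, SoftPlus, Swish or GeLU activation
diverges at an endpoint for some continuous target, while with ReLU it always converges uniformly.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study the continuous one-hidden-layer network
\begin{equation}\label{eq-model}
g(x)=\int \psi(z)\,\s(x-z)\,dz
\end{equation}
with activation function $\s$. The biases $z$ are fixed, and the weight $\psi$ is trained by gradient descent
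on the squared $L^2$ distance to a target $f$. Maci\`a and Nakamura \cite{MN} analyzed this model on $[0,1]$ with
$\s=\mathrm{ReLU}$, and on $\re$ with the activation
\[
Z(x)=\mathrm{FReX}(x)=e^{-|x|}.
\]
Both functions are fundamental solutions of second order differential operators. It is argued in \cite{MN} that the
resulting singularity at the origin is essential, and it is conjectured there that such fundamental solutions lead to good
convergence properties.

Convergence in $L^2$ cannot test this view. On the line, the iterates $g_n$ converge in $L^2$ for all targets as soon as
$\hat\s\neq0$ almost everywhere, so a Gaussian does as well as FReX. This raises the following question.
\begin{quote}
\emph{For which activation functions does $g_n$ converge uniformly to every continuous target?
Is a singularity necessary?}
\end{quote}
We say that such an activation \emph{learns uniformly}.

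Our first result is that a singularity is necessary on the line, and that the reason is spectral bias.
Suppose that the set of frequencies learned after $n$ steps has measure of order $n^\beta$; for FReX, $\beta=1/4$.
Let $\Lambda$ be the factor by which the maps $f\mapsto g_n$ can amplify the supremum norm.
In Section~\ref{s-line} we prove that
\begin{equation}\label{eq-main}
\Lambda\geq \frac14\log\frac1\beta .
\end{equation}
No monotonicity or smoothness of $\hat\s$ is assumed, so the frequencies may be learned in any order.
It follows that $\Lambda\geq\frac14\log(2s+1)$ if $\s\in H^s$. If $\s$ lies in every $H^s$, then for a generic
continuous target the iterates are unbounded at a dense set of points, although the loss tends to zero.
The convolution powers of FReX show that the constant $1/4$ in \eqref{eq-main} cannot be replaced by one larger than $4/\pi^2$.

Our second result identifies the singularities that suffice. Suppose that $\s^{(r-1)}$ has jumps $J_j$ at points $x_j$ and is
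otherwise absolutely continuous. In Section~\ref{s-fund} we show that $\s$ learns uniformly if and only if
\[
\inf_{\xi\in\re}\Bigl|\sum_j J_je^{-2\pi i x_j\xi}\Bigr|>0 .
\]
This condition says that $\s$ is, up to a Schwartz remainder, a fundamental solution of an operator of order $r$
whose coefficients are finite measures. Thus, for uniform convergence and within this class, the conjecture of \cite{MN}
holds together with a converse. FReX learns uniformly, and the hat function does not.

In Section~\ref{s-int} we turn to the network of \cite{MN} on $[0,1]$, where the Fourier transform no longer diagonalizes the
iteration. By a different argument, we prove divergence for each of the five smooth activations listed in \cite{MN}:
Sigmoid, Tanh, SoftPlus, Swish and GeLU.

We mention only the work closest to ours. Ma and Belkin \cite{MaBelkin} showed that gradient descent with smooth kernels is slow in
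$L^2$, and Hong, Siegel, Tan and Xu \cite{HSTX} studied how spectral bias depends on the activation when the biases are fixed.
For the supremum norm, Maran and Szepesv\'ari \cite{MS} give upper bounds on the Lebesgue constant of kernel ridge regression,
and Hou and Li \cite{HouLi} obtain pointwise obstructions for a specially constructed kernel.
We know of no earlier obstruction that applies to all smooth activations.
The classical model for our results is the divergence of Fourier series of continuous functions \cite{Zygmund}.
Since we allow any ordering of the frequencies, we need a form of Littlewood's conjecture on exponential sums, which was proved by
Konyagin \cite{Konyagin} and by McGehee, Pigno and Smith \cite{MPS}. We prove the form that we need, using the device
from \cite{MPS} of multiplying by an outer function.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The model on the line}\label{s-line}

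\subsection{Definition of the network}

We write $\hat f(\xi)=\int e^{-2\pi ix\xi}f(x)dx$, and $\check f$ for the inverse transform. The norm of $L^p$ is
$\norm{\cdot}_p$, and $c,C$ denote positive constants that may change from line to line.
In Sections~\ref{s-line} and~\ref{s-fund} we assume that $\s\in L^1(\re)\cap L^2(\re)$ is real, and that
\begin{equation}\label{eq-standing}
q:=2\e|\hat\s|^2\quad\text{satisfies}\quad 0<q\leq 1\ \text{ almost everywhere.}
\end{equation}
Here $\e$ is the learning rate. The upper bound holds for small $\e$, and the lower bound is necessary for all targets to be learned in $L^2$.

With $T\psi=\s*\psi$, gradient descent is the iteration
\[
g_n=T\psi_n,\qquad \psi_{n+1}=\psi_n+2\e T^*(f-g_n).
\]
We start from $\psi_0=0$. Then $g_n=G_nf$, where $G_n=1-(1-2\e TT^*)^n$ is the Fourier multiplier with symbol
\[
m_n=1-(1-q)^n .
\]
Another initial weight gives $g_n=g_0+G_n(f-g_0)$, which changes none of our conclusions.
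Since $m_n(\xi)$ is the fraction of the frequency $\xi$ that has been learned, we define the \emph{learned bandwidth} and the
\emph{spectral bias exponent} by
\[
B_n=\int m_n(\xi)\,d\xi,\qquad \beta(\s)=\liminf_{n\to\infty}\frac{\log B_n}{\log n}.
\]
We note that
\begin{equation}\label{eq-mn}
\frac{nq}{1+nq}\leq m_n\leq\min(1,nq).
\end{equation}

\subsection{Uniform learning}

Our targets lie in the Banach space $X=C_0(\re)\cap L^2(\re)$ of continuous, square integrable functions that vanish at infinity.
Thus $\s$ learns uniformly if $\norm{G_nf-f}_\infty\to0$ for all $f\in X$.
The \emph{amplification factor} $\Lambda(\s)$ is the infimum of those $M\geq 0$ for which there is a constant $C$ with
\begin{equation}\label{eq-amp}
\norm{G_nf}_\infty\leq M\norm{f}_\infty+C\norm{f}_2,\qquad f\in X,\ n\geq0 .
\end{equation}
We set $\Lambda(\s)=\infty$ if there is no such $M$. As $G_n$ has a real kernel, \eqref{eq-amp} extends to complex-valued $f$.
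Each $m_n$ is in $L^2$, so $\Lambda(\s)\leq\limsup_n\norm{\check m_n}_1$. A lower bound for $\Lambda(\s)$ is therefore also a lower
bound for the upper limit of the usual Lebesgue constants.

\begin{lem}\label{l-BS}
$\s$ learns uniformly if and only if $\Lambda(\s)<\infty$. If $\Lambda(\s)=\infty$, then for every $f$ in a residual subset of $X$,
we have $\sup_n|G_nf(x)|=\infty$ on a dense $G_\delta$ set of points $x$.
\end{lem}

\begin{proof}
For a Schwartz function $f$, we have $\norm{G_nf-f}_\infty\leq\int(1-q)^n|\hat f|\to0$. If \eqref{eq-amp} holds, this convergence extends to
$X$ by density. Otherwise, by translation invariance, the functionals $f\mapsto G_nf(x)$ are not uniformly bounded on $X$ for any $x$.
We apply the Banach--Steinhaus theorem at each rational $x$. The set of points where a sequence of continuous functions is unbounded is a $G_\delta$.
\end{proof}

\subsection{Spectral bias and smoothness}

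\begin{thm}\label{t-main}
If $\Lambda(\s)<\infty$, then $\beta(\s)\geq e^{-4\Lambda(\s)}$. If $\s\in H^s(\re)$ with $s>0$, then
\[
\Lambda(\s)\geq\tfrac14\log(2s+1).
\]
In particular, if $\s\in H^s(\re)$ for all $s$, then gradient descent is unbounded at a dense set of points for a generic target in $X$.
\end{thm}

\begin{proof}
We first show that a symbol which is close to an indicator function has a large kernel.

\begin{lem}\label{l-Lit}
Let $m\in L^1(\re)$ with $0\leq m\leq1$. Put $k=\check m$, $N=\int m$ and $D=\int m(1-m)$, and suppose $N>0$. Then for every $b>0$,
\[
\log\frac{N}{\max(D,b)}\leq 4\int\min\Bigl(|k|,\frac{|k|^2}{4b}\Bigr)dx .
\]
\end{lem}

\begin{proof}
For $0<a<N$, we choose $\xi_a$ with $\int_{-\infty}^{\xi_a}m=a$, and let $k_a$ be the inverse transform of $m1_{(-\infty,\xi_a]}$.
For $a\geq N$ we put $k_a=k$. In both cases
\begin{equation}\label{eq-ka}
\norm{k_a}_\infty\leq a,\qquad \norm{k_a}_2^2\geq\min(a,N)-D .
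\end{equation}
The function $u=\log^+(|k|/a)$ is continuous and has compact support. In the upper half-plane we define
\[
h(z)=\frac1{\pi i}\int\frac{u(x)}{x-z}\,dx,\qquad w=e^{-h}.
\]
The real part of $h$ is the Poisson integral of $u$. Hence $|w|\leq1$, and the boundary values of $w$ satisfy $|kw|=\min(|k|,a)$.
By Poisson's formula,
\[
\int\frac{y^2}{x^2+y^2}\Real(1-w(x))\,dx=\pi y\Real(1-w(iy))\leq\pi y|h(iy)|\leq\int u .
\]
The integrand on the left is nonnegative, and letting $y\to\infty$ gives $\int\Real(1-w)\leq\int u$.

For $a<N$, the spectrum of $k-k_a$ lies in $[\xi_a,\infty)$. Multiplication by $w$ preserves this property, because $w$ is bounded and holomorphic in the
upper half-plane. Thus $(k-k_a)w$ is orthogonal to $k_a$, which is trivially true for $a\geq N$ as well. We obtain
\begin{align*}
\norm{k_a}_2^2&=\Real\int kw\,\overline{k_a}+\int|k_a|^2\Real(1-w)\\
&\leq\frac12\norm{kw}_2^2+\frac12\norm{k_a}_2^2+a^2\int u .
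\end{align*}
With $\Phi(t)=\min(t,1)^2+2\log^+t$, this and \eqref{eq-ka} give
\begin{equation}\label{eq-scale}
\frac{\min(a,N)-D}{a^2}\leq\int\Phi\Bigl(\frac{|k(x)|}{a}\Bigr)dx .
\end{equation}
Let $D'=\max(D,b)$. We may assume $D'\leq N$. We replace $D$ by $D'$ in \eqref{eq-scale} and integrate over $a\geq D'$.
The left side gives $\log(N/D')$. On the right we use $\int_0^\infty\Phi(t/a)da=4t$ and $\Phi(t)\leq t^2$, which imply
$\int_b^\infty\Phi(t/a)da\leq\min(4t,t^2/b)$.
\end{proof}

Now suppose that \eqref{eq-amp} holds, and let $M'>M$. For $\la>0$ we apply Lemma~\ref{l-Lit} to
\begin{equation}\label{eq-Abel}
m=\frac{q}{q+\la}=\sum_{n=0}^\infty\frac{\la}{(1+\la)^{n+1}}\,m_n .
\end{equation}
This is a convex combination of the $m_n$. Its kernel $k\in X$ is real and even, so
$|\int kf|\leq M\norm{f}_\infty+C\norm{f}_2$ for $f\in X$. We take $f=\operatorname{sgn}(k)\min(1,|k|/4b)$.
Then $S=\int kf$ is the integral in Lemma~\ref{l-Lit}, and $\norm{f}_2^2\leq S/4b$. Hence
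\[
S\leq M+C\sqrt{S/4b},
\]
and we can fix $b$, independent of $\la$, so that $S\leq M'$. The lemma gives
\[
\max(D(\la),b)\geq e^{-4M'}N(\la).
\]
By \eqref{eq-standing}, $N(\la)\to\infty$ as $\la\to0$, so the maximum equals $D(\la)$ for small $\la$. On the other hand,
\[
D(\la)=\int\frac{\la q}{(q+\la)^2}\,d\xi=-\la N'(\la).
\]
Integrating the resulting differential inequality, we find $N(\la)\geq c\la^{-\gamma}$ for small $\la$, where $\gamma=e^{-4M'}$.
Since $B_n\geq N(1/n)$ by \eqref{eq-mn}, the first claim follows.

If $\s\in H^s$, then \eqref{eq-mn} gives $B_n\leq 2\Xi+Cn\Xi^{-2s}$ for every $\Xi>0$. Taking $\Xi=n^{1/(2s+1)}$, we get
$\beta(\s)\leq1/(2s+1)$. This proves the second claim, and the third follows from Lemma~\ref{l-BS}.
\end{proof}

\subsection{Convolution powers of FReX}

Let $\cB$ be the Banach algebra of Fourier transforms of finite measures on $\re$, with the total variation norm.
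This norm is invariant under dilations. We use the Carlson--Beurling inequality
\begin{equation}\label{eq-CB}
\norm{F}_{\cB}^2\leq C\norm{F}_2\norm{F'}_2,\qquad F\in H^1(\re),
\end{equation}
in the same way as in the stability theory of difference schemes \cite{BTW}.

The $r$-fold convolution $Z_r=Z*\dots*Z$ is a fundamental solution of $2^{-r}(1-d^2/dx^2)^r$. It belongs to $H^s$ for $s<2r-\frac12$, and
$\beta(Z_r)=1/(4r)$ by \eqref{eq-mn}. The next result therefore shows that both bounds in Theorem~\ref{t-main} have the right order.

\begin{thm}\label{t-sharp}
There is an absolute constant $C$ such that, for all $r\geq1$,
\[
\frac14\log(4r)\leq\Lambda(Z_r)\leq\frac4{\pi^2}\log r+C .
\]
\end{thm}

\begin{proof}
The lower bound is given by Theorem~\ref{t-main}. For the upper bound we put $\Xi=(nq(0))^{1/(4r)}$ and $2\pi\xi=\Xi t$.
In the variable $t$,
\[
m_n=1-(1-y/n)^n,\qquad y=(\Xi^{-2}+t^2)^{-2r},
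\]
and $|\partial_tm_n|\leq4r\,y^{1+1/(4r)}e^{-y/2}$ for $n\geq2$. By dominated convergence, $m_n$ tends in $H^1(\re)$ to
$m_\infty(t)=1-\exp(-t^{-4r})$. Hence $\Lambda(Z_r)\leq\norm{m_\infty}_\cB$ by \eqref{eq-CB}.

The function $p=-m_\infty'$ is a probability density on $(0,\infty)$, and
\[
\norm{m_\infty}_\cB=\int_\re\frac1{\pi|x|}\Bigl|\int_0^\infty\sin(tx)\,p(t)\,dt\Bigr|dx .
\]
The substitution $y=t^{-4r}$ gives
\begin{align*}
\int_0^\infty|t-1|\,p\,dt&=\int_0^\infty|y^{-1/(4r)}-1|e^{-y}dy\leq\frac Cr,\\
\int_0^\infty p^2\,dt&=4r\int_0^\infty y^{1+1/(4r)}e^{-2y}dy\leq Cr .
\end{align*}
By the first estimate, the region $|x|\leq r$ contributes at most
\[
\int_{-r}^r\frac{|\sin x|}{\pi|x|}\,dx+C\leq\frac4{\pi^2}\log r+C .
\]
By the second estimate, the Cauchy--Schwarz inequality and Plancherel's theorem, the region $|x|>r$ contributes at most $C$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
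\section{Fundamental solutions as activation functions}\label{s-fund}

We call $\s$ \emph{piecewise regular of order} $r\geq1$ if $\s,\dots,\s^{(r-1)}\in L^1(\re)$ and
\[
\s^{(r)}=\mu+h,\qquad h\in L^1(\re),\qquad \mu=\sum_jJ_j\delta_{x_j}\neq0,\qquad\sum_j|J_j|<\infty .
\]
For FReX, $r=2$ and $\mu=-2\delta_0$. We will use the Wiener--Pitt theorem \cite{WP}: if $F$ is the Fourier transform of a finite measure
without singular continuous part, and $\inf|F|>0$, then $1/F\in\cB$.

\begin{thm}\label{t-fund}
Let $\s$ be piecewise regular of order $r$, and assume \eqref{eq-standing}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\s$ learns uniformly.
\item[(b)] $\inf_\re|\hat\mu|>0$.
\item[(c)] There are finite measures $\nu_0,\dots,\nu_r$ such that $\sum_{j=0}^r\nu_j*\s^{(j)}-\delta_0$ is a Schwartz function.
\end{enumerate}
If these conditions hold and $\hat\s$ has no zeros, the Schwartz function in (c) can be taken to be zero.
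\end{thm}

\begin{proof}
We write $P=\hat\mu$, which is almost periodic. The measure $\kappa=(1+d/dx)^r\s$ differs from $\mu$ by an integrable function, and
\[
q=Wb,\qquad W=2\e|\hat\kappa|^2,\qquad b(\xi)=(1+4\pi^2\xi^2)^{-r}.
\]
Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is smooth and even, and $1_{[-1,1]}\leq\chi\leq1_{[-2,2]}$.

\medskip
\noindent\textbf{1. }\emph{(b) is equivalent to (c).}
Assume (b). By the Riemann--Lebesgue lemma, there is $R_0$ such that $W_1=W+\chi_{R_0}$ takes values in a compact subinterval of $(0,\infty)$.
By the Wiener--Pitt theorem, $\hat\nu=2\e\overline{\hat\kappa}\,(1-\chi_{2R_0})/W_1$ defines a finite measure $\nu$.
It satisfies $\hat\nu\hat\kappa=1-\chi_{2R_0}$, which gives (c). If $\hat\s$ has no zeros, we take $\hat\nu=1/\hat\kappa$ instead.

Conversely, (c) implies $|\xi|^r|\hat\s(\xi)|\geq c$ for large $|\xi|$. Thus $|P|$ is bounded below near infinity, and by almost periodicity it is bounded below everywhere.

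\medskip
\noindent\textbf{2. }\emph{(b) implies (a).}
Let $\Gamma$ be a circle in $\{\Real w>0\}$ that surrounds the closure of the range of $W_1$. We fix $R\geq2R_0$ so large that
$|1-wb(\xi)|\leq e^{-cb(\xi)}$ for $w\in\Gamma$ and $|\xi|\geq R$. Put
\[
F_{n,w}=1-(1-\chi_R)(1-wb)^n,\qquad n\geq2 .
\]
Uniformly in $w\in\Gamma$, we have $|F_{n,w}|\leq C\min(1,nb)$ and
\[
|F_{n,w}'(\xi)|\leq Ce^{-cn}1_{\{|\xi|\leq2R\}}+Cn|\xi|^{-2r-1}\exp(-cn|\xi|^{-2r}).
\]
Hence $\norm{F_{n,w}}_2^2\leq Cn^{1/(2r)}$ and $\norm{F_{n,w}'}_2^2\leq Cn^{-1/(2r)}$, and \eqref{eq-CB} gives $\norm{F_{n,w}}_\cB\leq C$.
By Cauchy's formula,
\[
(1-\chi_R)(1-q)^n=\frac1{2\pi i}\int_\Gamma(1-F_{n,w})\,(w-W_1)^{-1}dw .
\]
By the Wiener--Pitt theorem, $w\mapsto(w-W_1)^{-1}$ is a continuous map from $\Gamma$ to $\cB$. So the left side is bounded in $\cB$.
The remaining part $\chi_R(1-q)^n$ of $1-m_n$ is bounded in $L^2$. This proves \eqref{eq-amp}, and hence (a).

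\medskip
\noindent\textbf{3. }\emph{(a) implies (b).}
Suppose that \eqref{eq-amp} holds and $\inf|P|=0$. We separate the size of a frequency from its position relative to the almost periods of $P$,
and obtain a discontinuous multiplier in two variables. This is a transference argument in the spirit of de Leeuw \cite{deLeeuw}.

The translates of $P$ are precompact in the supremum norm. So there are $\xi_l$ such that $P(\cdot+\xi_l)$ converges uniformly to a function
$P_*\not\equiv0$ with $P_*(0)=0$. We choose $\tau_l\geq l+|\xi_l|$ with $\norm{P(\cdot+\tau_l)-P}_\infty\leq l^{-2}$, and let $n_l$ be the integer part of
$(2\pi l\tau_l)^{2r}/2\e$. Recall that $q=2\e|P+\hat h|^2(2\pi\xi)^{-2r}$. It follows that
\[
m_{n_l}(\xi_l+j\tau_l+\theta)-F(j/l,\theta)\to0,\qquad F(t,\theta):=1-\exp\bigl(-|P_*(\theta)|^2t^{-2r}\bigr),
\]
uniformly for $j\in\ze$ and $(j/l,\theta)$ in a compact subset of $\{t\neq0\}$.

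Given $\phi\in C_c^\infty(\re^2)$, we define Schwartz functions $f_l$ by
\[
\hat f_l(\xi)=\frac1l\sum_{j\in\ze}\phi\bigl(j/l,\ \xi-\xi_l-j\tau_l\bigr).
\]
Since $0\leq m_n\leq1$, we have $G_{n_l}f_l(0)\to\iint F\phi$. For large $l$ the summands have disjoint supports, so $\norm{f_l}_2^2=O(1/l)$.
By the Poisson summation formula,
\[
|f_l(x)|=\Bigl|\sum_{j\in\ze}\check\phi(l\tau_lx+lj,\,x)\Bigr|\leq\norm{\check\phi}_\infty+o(1)
\]
uniformly in $x$. Thus \eqref{eq-amp} gives $|\iint F\phi|\leq M\norm{\check\phi}_\infty$.
By the Riesz representation theorem, $F$ agrees almost everywhere with the Fourier transform of a finite measure.
In particular, $F$ extends continuously from $\{t\neq0\}$ to $\re^2$.
On the line $t=0$, this extension equals $0$ where $P_*(\theta)=0$ and $1$ elsewhere. Both values occur, which contradicts continuity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{The model on the interval}\label{s-int}

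\subsection{Definition of the network}

Let $I=[0,1]$ and $\mathbb{W}=L^2(I)\oplus\re^2$. We take the network of \cite[Section~2]{MN} with a general activation:
\[
T\f(x)=\int_0^1\psi(z)\s(x-z)\,dz+b+cx,\qquad \f=(\psi,b,c)\in\mathbb{W}.
\]
The operator $A=TT^*$ has the kernel
\[
K(x,y)=1+xy+\int_0^1\s(x-z)\s(y-z)\,dz .
\]
As before, $g_n=G_nf$ with $G_n=1-(1-2\e A)^n$, and we assume $2\e\norm{A}<1$. In this section, norms of functions are taken on $I$.

Besides Tanh, we consider
\begin{align*}
\mathrm{Sigmoid}(x)&=(1+e^{-x})^{-1},&\mathrm{SoftPlus}(x)&=\log(1+e^x),\\
\mathrm{Swish}(x)&=x(1+e^{-x})^{-1},&\mathrm{GeLU}(x)&=x\int_{-\infty}^x\gamma(t)\,dt,
\end{align*}
where $\gamma$ is the standard Gaussian density. In all five cases $\s$ is real analytic, and $\s''$ is integrable with a Fourier transform that
vanishes at most at the origin. Hence $T^*$ is injective, and $g_n\to f$ in $L^2(I)$ for every $f$, as in \cite[Theorem~1]{MN}.

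\subsection{Divergence for the smooth activations}

Let $\cP_d$ be the space of polynomials of degree at most $d$. We use the following classical inequalities for $p\in\cP_d$:
\begin{equation}\label{eq-poly}
\begin{gathered}
\norm{p}_\infty\leq(d+1)\norm{p}_2,\qquad \norm{p'}_\infty\leq2d^2\norm{p}_\infty,\\
\sqrt{x(1-x)}\,|p(x)|\leq(d+1)\norm{p}_1 .
\end{gathered}
\end{equation}
The last one is the $L^1$--$L^\infty$ bound for the trigonometric polynomial $p(\frac{1-\cos\theta}2)\sin\theta$.
Also, $|p|\leq C^d\norm{p}_2$ on any fixed compact subset of $\mathbb{C}$. Finally, the orthonormal Legendre polynomials $\ell_j$ on $I$ satisfy (see \cite{Nevai})
\begin{equation}\label{eq-Chr}
\sum_{j=0}^m\ell_j(x)^2\geq c\,m\,x^{-1/2},\qquad m^{-2}\leq x\leq1 .
\end{equation}

\begin{thm}\label{t-int}
Let $\s$ be Sigmoid, Tanh, SoftPlus, Swish or GeLU. Then $\sup_n|g_n(0)|=\infty$ for every $f$ in a residual subset of $C(I)$.
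\end{thm}

\begin{proof}
We first compare the network with polynomials. Put $\Omega(m)=m\log m$ for GeLU, and $\Omega(m)=m$ in the other cases.
GeLU is entire and $O(e^{|z|^2})$, and the other four functions are holomorphic for $|\Imag z|<\pi/2$.
By Cauchy's estimates, the Taylor polynomial $s_d\in\cP_d$ of $\s$ at the origin satisfies, for large $d$,
\begin{equation}\label{eq-Taylor}
|\s-s_d|\leq e^{-c\Omega(d)}\quad\text{on }[-1,1].
\end{equation}
For GeLU this holds on the disc $|z|\leq2$. The next lemma goes in the opposite direction.

\begin{lem}\label{l-approx}
There are a constant $C_0$, a positive function $w\in C(I)$, and for all large $m$ a subspace $V_m\subset\cP_m$ of codimension at most two,
with the following property. For each $p\in V_m$ with $\norm{p}_2=1$, there is $\f\in\mathbb{W}$ such that
\[
\norm{T\f-wp}_\infty\leq1,\qquad\norm{\f}_{\mathbb{W}}\leq e^{C_0\Omega(m)}.
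\]
\end{lem}

\begin{proof}
\textbf{1. }\emph{GeLU.} Let $H_j$ be the Hermite polynomials, so that $\gamma^{(j)}=(-1)^jH_j\gamma$. Since $\s''=\gamma-\gamma''$, we have
$\s^{(j+2)}=(-1)^j(H_j-H_{j+2})\gamma$. We take $w=\gamma$, and let $V_m$ be spanned by the $H_j-H_{j+2}$ with $j\leq m-2$.
The monomial coefficients of $p$ are at most $C^m$, so its Hermite coefficients are at most $m^{Cm}$. Its coefficients in the basis
$H_j-H_{j+2}$ are partial sums of the latter. Hence
\[
\gamma p=\sum_{j=2}^ma_j\s^{(j)},\qquad\sum|a_j|\leq m^{C_1m}.
\]
Let $d=Lm$, and let $\psi_j\in\cP_d$ represent the functional $u\mapsto(-1)^ju^{(j)}(0)$ on $\cP_d\subset L^2(I)$.
By \eqref{eq-poly}, $\norm{\psi_j}_2\leq m^{3m}$ for $j\leq m$, if $m$ is large in terms of $L$.
We have $\int_0^1\psi_j(z)s_d(x-z)dz=s_d^{(j)}(x)$, and so \eqref{eq-Taylor} gives
\[
\norm{T(\psi_j,0,0)-\s^{(j)}}_\infty\leq(m^{3m}+j!)\,m^{-cLm}.
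\]
If we fix $L$ with $cL>C_1+4$, then $\f=(\sum a_j\psi_j,0,0)$ has the required properties.

\medskip
\noindent\textbf{2. }\emph{The other four activations.} We take $w=1$ and $V_m=\cP_m$.
For Sigmoid, Tanh, SoftPlus and Swish, the integral $\int e^{-ix\xi}\s''(x)dx$ equals respectively
\[
\frac{i\pi\xi^2}{\sinh\pi\xi},\qquad\frac{i\pi\xi^2}{\sinh(\pi\xi/2)},\qquad\frac{\pi\xi}{\sinh\pi\xi},\qquad
\frac{\pi^2\xi^2\cosh\pi\xi}{\sinh^2\pi\xi}.
\]
Each of these has the form $\xi/E(\xi)$, where $E$ is holomorphic and $|E(\xi)|\leq Ce^{\pi\Real\xi}$ in the sector $|\arg\xi|\leq\pi/4$. We put
\[
v(x)=\frac1{5-ix},\qquad\psi_j(z)=\frac1{(j+1)!}\int_0^\infty\xi^jE(\xi)e^{-5\xi+iz\xi}d\xi .
\]
Then $\s''*\psi_j=v^{j+2}$ on $\re$. Rotating the contour by $\pm\pi/4$ according to the sign of $z$, we get
\[
|\psi_j(z)|\leq C(1+|z|/2)^{-j-1},\qquad z\in\re .
\]

As a function of $\zeta=1-5v(x)$, the function $v^{-m-2}p$ is holomorphic and bounded by $C^m$ on $|\zeta|\leq1/2$.
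The interval $I$ is mapped into $|\zeta|\leq1/5$. We truncate the Taylor series in $\zeta$ at degree $Lm$, with $L$ a large constant, and obtain
\[
\Bigl\|p-\sum_{j=m}^{(L+1)m}a_jv^{j+2}\Bigr\|_\infty\leq\frac14,\qquad\sum|a_j|\leq C_1^m .
\]
The function $\psi=\sum a_j\psi_j$ satisfies $|\psi(z)|\leq C_2^m(1+|z|/2)^{-m}$. This is at most $2^{-m}$ for $|z|\geq z_0:=4C_2$. So for large $m$,
\begin{equation}\label{eq-wide}
\Bigl|p(x)-\int_{-z_0}^{z_0}\s''(x-z)\psi(z)\,dz\Bigr|\leq\frac12,\qquad x\in I .
\end{equation}

It remains to move the biases into $I$, which we do by duality. Let $\nu$ be a signed measure on $I$ of total variation at most one, and let
$F(z)=\int\s(x-z)d\nu(x)$. This function is holomorphic and bounded by $C$ in the rectangle $|\Real z|<z_0+2$, $|\Imag z|<1$.
In particular, $\norm{F}_\infty^2\leq C\norm{F}_2$ on $I$. We apply the two-constants theorem in the rectangle slit along $I$, and then Cauchy's estimate.
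This gives $\theta\in(0,1)$, independent of $\nu$, such that $|F''|\leq C\norm{F}_2^\theta$ on $[-z_0,z_0]$.
By \eqref{eq-wide} and Young's inequality,
\[
\Bigl|\int p\,d\nu\Bigr|\leq\frac12+C_3^m\norm{F}_2^\theta\leq\frac34+C_4^m\norm{F}_2 .
\]
The last term is the supremum of $\int g\,d\nu$ over the convex set of functions $g=T(\tilde\psi,0,0)$ with $\norm{\tilde\psi}_2\leq C_4^m$.
By the Hahn--Banach theorem, the distance in $C(I)$ from $p$ to this set is at most $3/4$.
\end{proof}

For $\la>0$, let $R(x,y)$ be the kernel of $A(A+\la)^{-1}$, and put $\rho(x)=R(x,x)$. If we write $T\f(x)=\jap{\f,e_x}$ with $e_x\in\mathbb{W}$, then
$R(x,y)=\jap{e_x,(T^*T+\la)^{-1}e_y}$. Thus $R$ is smooth and symmetric, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-rho}
|T\f(x)|^2\leq\rho(x)\bigl(\norm{T\f}_2^2+\la\norm{\f}_{\mathbb{W}}^2\bigr).
\end{equation}
Lemma~\ref{l-approx} will force $\rho$ to grow towards the endpoint $0$. The translation structure of the network ties this growth to the
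single function $R(\cdot,0)$. The identity behind the next lemma is of a classical type, familiar from the theory of displacement structure \cite{KS}.

\begin{lem}\label{l-disp}
Let $\phi_1(x)=\s(x-1)$, $\phi_2(x)=1-x$ and $v_i=(A+\la)^{-1}\phi_i$. Then
\[
-\rho'(x)\leq R(x,0)^2+\la v_1(x)^2+\la v_2(x)^2 .
\]
\end{lem}

\begin{proof}
Let $\dot K=(\partial_x+\partial_y)K$. The definition of $K$ gives
\[
\dot K(x,y)=\s(x)\s(y)+\tfrac12(1+x)(1+y)-\phi_1(x)\phi_1(y)-\tfrac12\phi_2(x)\phi_2(y).
\]
Fix $x$, and put $K_x=K(\cdot,x)$ and $u=R(\cdot,x)$, so that $(A+\la)u=K_x$.
We differentiate the identity $\la\rho(x)=K(x,x)-\jap{K_x,(A+\la)^{-1}K_x}$, using $\partial_xK_x=\dot K(\cdot,x)-K_x'$. This gives
\[
\la\rho'(x)=\dot K(x,x)-2\jap{\dot K(\cdot,x),u}+2\jap{K_x',u}.
\]
Since $K_x'=\la u'+(Au)'$, the last term equals
\[
\la\bigl(u(1)^2-u(0)^2\bigr)+\iint\dot K(s,t)u(s)u(t)\,ds\,dt .
\]
With the measure $\nu=\delta_x-u(t)dt$, we therefore have
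\[
\rho'(x)=R(x,1)^2-R(x,0)^2+\frac1\la\iint\dot K\,d\nu\,d\nu .
\]
Finally $\int\phi_i\,d\nu=\la v_i(x)$, and we drop the nonnegative terms.
\end{proof}

Suppose now that the theorem is false. By the Banach--Steinhaus theorem, there is $M$ with $|G_nf(0)|\leq M\norm{f}_\infty$ for all $n$ and $f\in C(I)$.
As in \eqref{eq-Abel}, $A(A+\la)^{-1}f$ is a convex combination of the $G_nf$. The series converges uniformly, since
$\norm{G_nf}_\infty\leq Cn\norm{f}_2$. Hence
\begin{equation}\label{eq-row}
\norm{R(\cdot,0)}_1\leq M\quad\text{for all }\la>0 .
\end{equation}
Let $m$ be large, put $\la_m=e^{-2C_0\Omega(m)}$, and consider $\la\in[e^{-m}\la_m,\la_m]$.
We estimate $\int_0^1\rho(x)x^{-1/2}dx$ from both sides, with constants independent of $m$ and $\la$.

\medskip
\noindent\emph{Lower bound.}
By Lemma~\ref{l-approx} and \eqref{eq-rho}, $p(x)^2\leq C(\rho(x)+1)$ for every $p\in V_m$ with $\norm{p}_2=1$. Taking the supremum over $p$, we get
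\[
\sum_{j=0}^m\ell_j^2\leq C(\rho+1)+\sum_ip_i^2,
\]
where the $p_i$, at most two in number, form an orthonormal basis of the orthogonal complement of $V_m$ in $\cP_m$.
We multiply by $x^{-1/2}$ and integrate over $[m^{-2},1]$. The $p_i$ contribute at most $2m$, so \eqref{eq-Chr} gives
\begin{equation}\label{eq-lower}
\int_0^1\rho(x)x^{-1/2}dx\geq c\,m\log m .
\end{equation}

\noindent\emph{Upper bound.}
We take $d=Lm$, with the constant $L$ so large that the error in \eqref{eq-Taylor} is at most $e^{-m}\la_m\leq\la$.
Let $T_d$ be the operator $T$ with $\s$ replaced by $s_d$. Its range lies in $\cP_d$. The norm of $T-T_d$ is at most $\la$, both as a map into $C(I)$ and in
the Hilbert--Schmidt sense. We draw three conclusions.

First, the eigenvalues of $A$ after the $d+1$ largest ones have sum at most $\la^2$. Hence
\begin{equation}\label{eq-u1}
\int_0^1\rho\,dx=\operatorname{tr}A(A+\la)^{-1}\leq d+2 .
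\end{equation}

Second, $R(\cdot,0)=T(T^*T+\la)^{-1}e_0$ is within uniform distance $\norm{e_0}_{\mathbb{W}}$ of $\cP_d$.
By \eqref{eq-poly} and \eqref{eq-row}, $\sqrt{x(1-x)}\,|R(x,0)|\leq Cm$. Using \eqref{eq-row} again, we get
\begin{equation}\label{eq-u2}
\int_0^1\sqrt{x(1-x)}\,R(x,0)^2dx\leq Cm .
\end{equation}

Third, for $u\in L^2(I)$ the first component $F$ of $T^*u$ is within uniform distance $\la\norm{u}_2$ of $\cP_d$. By \eqref{eq-poly},
\[
|\jap{\phi_1,u}|=|F(1)|\leq(d+2)\bigl(\norm{T^*u}_{\mathbb{W}}+\la\norm{u}_2\bigr).
\]
Also $|\jap{\phi_2,u}|\leq\sqrt2\,\norm{T^*u}_{\mathbb{W}}$. Thus $\jap{\phi_i,u}^2\leq Cm^2\jap{u,(A+\la)u}$, and the choice $u=v_i$ shows that
\[
Q(\la):=\sum_{i=1}^2\jap{\phi_i,(A+\la)^{-1}\phi_i}\leq Cm^2 .
\]
Our range of $\log\la$ has length $m$. By the mean value theorem, we can choose $\la$ in this range so that
\begin{equation}\label{eq-u3}
\la\norm{v_1}_2^2+\la\norm{v_2}_2^2=-\la Q'(\la)\leq Cm .
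\end{equation}

For this $\la$, we integrate by parts and use Lemma~\ref{l-disp} with \eqref{eq-u1}--\eqref{eq-u3}:
\[
\frac12\int_0^1\rho\,x^{-1/2}dx=\frac32\int_0^1\rho\,x^{1/2}dx-\int_0^1x^{1/2}(1-x)\rho'\,dx\leq Cm .
\]
This contradicts \eqref{eq-lower} for large $m$, and Theorem~\ref{t-int} is proved.
\end{proof}

\subsection{Comparison with ReLU}

The corresponding positive result follows from standard resolvent estimates. We include it for comparison.

\begin{thm}
If $\s=\mathrm{ReLU}$, then $\norm{g_n-f}_\infty\to0$ for every $f\in C(I)$.
\end{thm}

\begin{proof}
By \cite[Section~4.3]{MN}, $w=A(A+\la)^{-1}f$ solves $\la w''''+w=f$ with
\[
w''(0)-w'(0)=w'''(0)+w(0)=w''(1)=w'''(1)=0 .
\]
Let $\la=\kappa^{-4}$, where $|\arg\kappa|\leq3\pi/16$ and $|\kappa|$ is large, and put $\omega_\pm=e^{\pm i\pi/4}$.
Convolution with the fundamental solution on $\re$, which is a combination of the functions $\kappa e^{-\kappa\omega_\pm|x|}$, gives a particular solution $w_0$ with
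$\norm{w_0^{(j)}}_\infty\leq C|\kappa|^j\norm{f}_\infty$ for $j\leq3$. We correct it by a combination of
$e^{-\kappa\omega_\pm x}$ and $e^{-\kappa\omega_\pm(1-x)}$. After dividing the boundary conditions by $\kappa^2$ or $\kappa^3$, the matrix of the system for the
four coefficients converges as $|\kappa|\to\infty$. Up to the signs of rows, its limit consists of two copies of the invertible block with rows
$(\omega_+^2,\omega_-^2)$ and $(\omega_+^3,\omega_-^3)$. Hence $\norm{w}_\infty\leq C\norm{f}_\infty$.

So $\la(A+\la)^{-1}$ is uniformly bounded on $C(I)$ for small $\la$ with $|\arg\la|\leq3\pi/4$. Since $A$ is compact, the spectrum of $S=1-2\e A$ on $C(I)$ lies in $[0,1]$.
Therefore
\[
\sup_{|z|>1}|z-1|\,\norm{(z-S)^{-1}}_{C(I)\to C(I)}<\infty .
\]
On any Banach space, this condition implies $\sup_n\norm{S^n}<\infty$ \cite{NZ}. For $f\in H^2(I)$ the weights converge in $\mathbb{W}$ by
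\cite[Theorem~3]{MN}, so $g_n\to f$ uniformly. Such $f$ are dense in $C(I)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Further observations}

\subsection{Activations with several corners}

By Theorem~\ref{t-fund}, a piecewise regular activation with a single jump learns uniformly on the line. The same is true if one $|J_j|$ exceeds the sum of all the others.
With several jumps, the answer can depend on their exact sizes. For example,
\[
\s(x)=Z(x)+aZ(x-1),\qquad a\in\re,
\]
learns uniformly if and only if $|a|\neq1$. A compactly supported, continuous, piecewise linear activation never does, because $\hat\mu(0)=0$.
This includes the hat function, which has the same Sobolev smoothness as FReX. The necessary condition of Theorem~\ref{t-main} is thus not sufficient.

\subsection{Other learning procedures and higher dimensions}

The proof of Theorem~\ref{t-main} uses gradient descent only through the average \eqref{eq-Abel}, which is the symbol of ridge regression.
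The theorem therefore holds for ridge regression. It also holds for gradient flow, since
\[
\frac q{q+\la}=\int_0^\infty\la e^{-\la t}(1-e^{-tq})\,dt .
\]

Lemma~\ref{l-Lit} holds on $\re^d$ with the same proof: we cut $m$ along a hyperplane $\{\xi_1=\text{const}\}$, and construct $w$ in the variable $x_1$ with the other
variables fixed. For the network \eqref{eq-model} with $x,z\in\re^d$ and $\s\in H^s(\re^d)$, we obtain
$\Lambda(\s)\geq\frac14\log(1+2s/d)$.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

Uniform convergence separates activation functions that convergence in $L^2$ does not, and it does so in favor of the fundamental solutions
proposed in \cite{MN}. We close with the scope of the results and what is left open.
\begin{itemize}
\item On the line, an activation of any finite smoothness $s$ can learn uniformly, and the least possible amplification is of order $\log s$.
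The best constant lies between $1/4$ and $4/\pi^2$. We have not determined it.
\item Theorem~\ref{t-fund} does not single out the order two. A fundamental solution of any order learns uniformly if it is piecewise regular of that order,
but Theorem~\ref{t-main} shows that high orders have a cost.
\item On the interval, our proof applies to any smooth activation that satisfies \eqref{eq-Taylor} and the conclusion of Lemma~\ref{l-approx}, for either choice of $\Omega$.
We have not proved divergence there for every smooth activation.
\item The divergence concerns continuous models and merely continuous targets. A network of fixed finite width converges uniformly to a least squares fit.
It would be interesting to find the exact growth of its amplification factor in terms of the width and the number of steps.
\end{itemize}

\begin{thebibliography}{HSTX22}

\bibitem[BTW75]{BTW}
P.~Brenner, V.~Thom\'ee, and L.~B. Wahlbin.
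\emph{Besov Spaces and Applications to Difference Methods for Initial Value Problems}.
Lecture Notes in Mathematics 434, Springer, 1975.

\bibitem[dL65]{deLeeuw}
K.~de Leeuw.
On $L_p$ multipliers.
\emph{Ann. of Math.} 81 (1965), 364--379.

\bibitem[HL26]{HouLi}
Y.~Hou and Y.~Li.
Kernel ridge regression over H\"older classes: function and derivative losses.
arXiv:2607.26065, 2026.

\bibitem[HSTX22]{HSTX}
Q.~Hong, J.~W. Siegel, Q.~Tan, and J.~Xu.
On the activation function dependence of the spectral bias of neural networks.
arXiv:2208.04924, 2022.

\bibitem[Kon81]{Konyagin}
S.~V. Konyagin.
On the Littlewood problem.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 45 (1981), 243--265.

\bibitem[KS95]{KS}
T.~Kailath and A.~H. Sayed.
Displacement structure: theory and applications.
\emph{SIAM Review} 37 (1995), 297--386.

\bibitem[MB17]{MaBelkin}
S.~Ma and M.~Belkin.
Diving into the shallows: a computational perspective on large-scale shallow learning.
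arXiv:1703.10622, 2017.

\bibitem[MN26]{MN}
F.~Maci\`a and S.~Nakamura.
Mathematical analysis of one-layer neural network with fixed biases, a new activation function and other observations.
arXiv:2604.07715, 2026.

\bibitem[MPS81]{MPS}
O.~C. McGehee, L.~Pigno, and B.~Smith.
Hardy's inequality and the $L^1$ norm of exponential sums.
\emph{Ann. of Math.} 113 (1981), 613--618.

\bibitem[MS26]{MS}
D.~Maran and C.~Szepesv\'ari.
Sharper guarantees for misspecified kernelized bandit optimization.
arXiv:2605.05967, 2026.

\bibitem[Nev79]{Nevai}
P.~Nevai.
\emph{Orthogonal Polynomials}.
Mem. Amer. Math. Soc. 213, 1979.

\bibitem[NZ99]{NZ}
B.~Nagy and J.~Zem\'anek.
A resolvent condition implying power boundedness.
\emph{Studia Math.} 134 (1999), 143--151.

\bibitem[WP38]{WP}
N.~Wiener and H.~R. Pitt.
On absolutely convergent Fourier--Stieltjes transforms.
\emph{Duke Math. J.} 4 (1938), 420--436.

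\bibitem[Zyg59]{Zygmund}
A.~Zygmund.
\emph{Trigonometric Series}, second edition.
Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
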